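# The Limits of Tensorization for Quantum Maximal Correlation Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal correlation of a joint distribution is unchanged when independent copies are added, so it obstructs local conversion from any number of copies. George and Tomamichel attached quantum maximal correlation coefficients to every normalized operator monotone function $f$ and proved this tensorization property for $f(x)=x^k$. We study how far their theorem extends for finite-dimensional states. Tensorization forces $f(x)f(1/x)=1$ for the coefficients defined by general operators, and it singles out the geometric mean coefficient among those defined by Hermitian observables. An infinite-dimensional family of non-power functions nevertheless tensorizes. We find exactly those $0\le a\le b\le1$ for which the necessary condition is also sufficient on the class of functions $x^ag(x)^{b-a}$ with $g$ operator monotone. Finally, we determine how badly tensorization fails for measured correlation near one. If local measurements on one copy reach correlation at most $1-\delta$, then local measurements on any number of copies reach at most $1-(1-o(1))(2\delta)^{3/2}$ as $\delta\to0$, uniformly in the dimension. Two copies of an explicit state asymptotically attain this bound.

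## I. Introduction

Two parties who share samples of a joint distribution and cannot communicate are limited by its maximal correlation coefficient $\mu$. Local processing cannot increase $\mu$, and Witsenhausen [1] proved that
$$\mu(p\otimes q)=\max\{\mu(p),\mu(q)\}.$$
A calculation on one sample therefore constrains protocols that use arbitrarily many. Following [4], we call a quantity a *strong monotone* if it is monotone under local operations and takes the same value on all tensor powers of a state.

For quantum states one must first choose a notion of variance. George and Tomamichel [4] unified the choices made in [2], [3]. For each normalized operator monotone $f$ they defined a coefficient $\mu_f$, optimized over Hermitian observables, and a coefficient $\mu_f^{\mathrm{Lin}}$, optimized over all operators. They showed that $\mu_f^{\mathrm{Lin}}$ is a strong monotone when $f(x)=x^k$ and $k\in[0,1]$. Their proof needs the underlying inner product to factor over tensor products, and they showed that this happens only for powers. They also conjectured that tensorization fails for the arithmetic mean coefficient $\mu_{AM}$, which is the largest correlation obtainable by local measurements.

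This leaves two questions about the reach of their theorem. Which other functions give strong monotones? When tensorization fails, how much do extra copies help? We address both with bounds and matching examples.

### A. Overview of Paper and Results

In Section II we write the coefficients as weighted norms of one operator.

In Section III we show that the relevant property of $f$ is being *self-adjoint* in the sense of Kubo and Ando [5], meaning $f(x)f(1/x)=1$.

> **Result 1** (Thm. 7, Simplified). If $\mu_f^{\mathrm{Lin}}$ is a strong monotone, then $f$ is self-adjoint. The only strong monotone among the Hermitian coefficients $\mu_f$ is the geometric mean coefficient $\mu_{GM}$.

Write $\mathcal M[a,b]$ for the functions $x^ag(x)^{b-a}$ with $g$ normalized and operator monotone. The theorem of [4] covers $a=b$.

> **Result 2** (Cor. 9, Simplified). Let $0\le a\le b\le 1$. The coefficient $\mu_f^{\mathrm{Lin}}$ tensorizes for every self-adjoint $f\in\mathcal M[a,b]$ if and only if
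> $$\min\{b,\,1-a,\,\tfrac12\}\le 2\min\{a,\,1-b\}.$$

For example, $f(x)=x^{1/4}\sqrt{(1+3x)/(3+x)}$ gives a strong monotone. Outside this region we find the optimal exponent in an approximate form of tensorization (Theorem 8). The new monotones forbid all conversions between distinct members of a family of two-qubit states on which the conversion criteria of [4] are constant (Proposition 10).

In Section IV we turn to $\mu_{AM}$.

> **Result 3** (Thm. 12, Simplified). Over all finite-dimensional states with $\mu_{AM}(\rho)\le1-\delta$ and all $n$, the infimum of $1-\mu_{AM}(\rho^{\otimes n})$ is $(1+o(1))(2\delta)^{3/2}$ as $\delta\to0$. The upper bound needs only $n=2$.

Collective measurements can thus shrink the distance from perfect correlation by an unbounded factor. They cannot close it, which answers the second open question of [4] negatively and with a sharp rate.

### B. Relation to Previous Work

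Tensorization is due to Beigi [2] for $k\in\{0,1\}$, to Cao and Lu [3] for $k=1/2$, and to George and Tomamichel [4] for general $k$. Cao [6] recently found counterexamples to tensorization for contraction coefficients of some quantum $\chi^2$-divergences. Those are different quantities: away from the geometric mean, the correspondence in [4] evaluates $\mu_f$ on operators that need not be states. Hypercontractivity gives other obstructions to local conversion [7], which we do not compare with ours. We know of no published counterpart to Results 2 and 3.

Several tools are borrowed. Lemma 6 combines Petz's argument for monotone metrics [8], an instance of Donoghue's interpolation of quadratic norms [9], with the complex interpolation used in [4]. Lemma 5 is the Hoeffding decomposition. Basso et al. [10] compare spectral gaps of Davies generators by turning an off-diagonal mode into a diagonal observable, and our use of $|X|$ in Lemma 15 is in the same spirit. Long arithmetic progressions in the spectrum are the obstruction in their work, and they also appear in our extremal state. Using a second copy as a phase reference is a familiar idea [11].

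## II. Maximal Correlation Coefficients as Weighted Operator Norms

### A. Preliminaries

All quantum systems are finite-dimensional. Let $\mathcal M$ be the set of operator monotone $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$. It is closed under convex combinations and weighted geometric means. If $f\in\mathcal M$, then $x/f(x)$, $\tilde f(x):=xf(1/x)$ and $f(cx)/f(c)$ for $c>0$ also lie in $\mathcal M$. We call $f$ *standard* if $f=\tilde f$. Examples are $f_{GM}(x)=\sqrt x$ and the largest standard function, $f_{AM}(x)=(1+x)/2$ [5].

For a state $\sigma$ with eigenvalues $\lambda_i$, and $X$ written in its eigenbasis, put
$$\|X\|_{f,\sigma}^2=\sum_{i,j}\lambda_jf(\lambda_i/\lambda_j)|X_{ij}|^2 .$$
Given $\rho_{AB}$, let $L_0(A)$ be the space of *centered* operators, those with $\operatorname{Tr}\rho_AX=0$, and define $L_0(B)$ likewise. Then
$$\mu_f^{\mathrm{Lin}}(\rho)=\max\frac{|\operatorname{Tr}\rho(X\otimes Y^*)|}{\|X\|_{f,\rho_A}\|Y\|_{f,\rho_B}},$$
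where $X$ and $Y$ are nonzero and centered, and an empty maximum is zero. Restricting to Hermitian $X,Y$ defines $\mu_f$. Both coefficients are monotone under local channels and invariant under local isometries [4, Thm. 26], so we take the marginals to be invertible. We omit the state from a norm when it is clear.

**Lemma 4.** For $f\in\mathcal M$ and $\bar f=(f+\tilde f)/2$, we have $\mu_f^{\mathrm{Lin}}=\mu_{\tilde f}^{\mathrm{Lin}}$ and $\mu_f=\mu_{\bar f}^{\mathrm{Lin}}$.

*Proof.* The identity $\|X^*\|_f=\|X\|_{\tilde f}$ gives the first claim and also $\mu_f=\mu_{\bar f}$. Write $X=X_1+iX_2$ and $Y=Y_1+iY_2$ with Hermitian parts. The parallelogram law gives $\|X\|_{\bar f}^2=\|X_1\|_{\bar f}^2+\|X_2\|_{\bar f}^2$, and likewise for $Y$. Hence
$$\operatorname{Re}\operatorname{Tr}\rho(X\otimes Y^*)=\operatorname{Tr}\rho(X_1\otimes Y_1+X_2\otimes Y_2)\le\mu_{\bar f}\|X\|_{\bar f}\|Y\|_{\bar f}.\qquad\blacksquare$$

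### B. The Correlation Operator and its Properties

Equip $L(A)$ with the inner product $\operatorname{Tr}\rho_AX^*X'$. The map $\Delta_A(X)=\rho_AX\rho_A^{-1}$ is a positive operator on this Hilbert space. It fixes $\mathbb 1$, and $\|X\|_f=\|f(\Delta_A)^{1/2}X\|$. Do the same for $B$, and define $T:L_0(A)\to L_0(B)$ by $\langle Y,TX\rangle=\operatorname{Tr}\rho(X\otimes Y^*)$. Then
$$\mu_f^{\mathrm{Lin}}(\rho)=\big\|f(\Delta_B)^{-1/2}\,T\,f(\Delta_A)^{-1/2}\big\|.\tag{1}$$

**Lemma 5.** For $\rho_1\otimes\cdots\otimes\rho_n$, the operator in (1) is a direct sum over nonempty $S\subseteq\{1,\dots,n\}$. The summand for $S$ has the form (1) with $\bigotimes_{i\in S}T_i$, $\bigotimes_{i\in S}\Delta_{A_i}$ and $\bigotimes_{i\in S}\Delta_{B_i}$.

*Proof.* The formula defining $T$, extended to $L(A)$, sends $\mathbb 1$ to $\mathbb 1$. This extension and the maps $\Delta$ factor over tensor products. They all respect the orthogonal splitting $L=\mathbb C\mathbb 1\oplus L_0$ in each factor. $\blacksquare$

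Set $\Gamma_A=\Delta_A$ and $\Gamma_B=\Delta_B^{-1}$. For a positive function $w$, define
$$\|T\|_w=\big\|w(\Gamma_B)^{1/2}\,T\,w(\Gamma_A)^{-1/2}\big\|.$$

**Lemma 6.**

1. $\|T\|_w\le1$ for all $w\in\mathcal M$.
2. $\|T\|_{v^{1-\theta}w^\theta}\le\|T\|_v^{1-\theta}\|T\|_w^\theta$ for positive $v,w$ and $\theta\in[0,1]$.
3. If $f\in\mathcal M$ is self-adjoint, then $\mu_f^{\mathrm{Lin}}(\rho)=\|T\|_f\ge\|T\|_{\sqrt x}$.

*Proof.* The two Cauchy–Schwarz bounds on $\operatorname{Tr}\rho(X\otimes Y^*)$ give $T^*T\le\mathrm{id}$ and $T^*\Gamma_BT\le\Gamma_A$. Hansen's inequality [12] states that $T^*w(\Gamma)T\le w(T^*\Gamma T)$ for a contraction $T$, a positive $\Gamma$ and a nonnegative operator monotone $w$. Thus $T^*w(\Gamma_B)T\le w(\Gamma_A)$, which is Item 1.

Item 2 is the three-line theorem for the weights $v^{1-z}w^z$. The imaginary part of $z$ contributes only unitary factors.

For self-adjoint $f$ we have $f(\Gamma_B)=f(\Delta_B)^{-1}$, so (1) equals $\|T\|_f$. The function $\tilde f=x/f$ is also self-adjoint, so $\|T\|_{\tilde f}=\|T\|_f$ by Lemma 4. Apply Item 2 to $\sqrt x=(f\tilde f)^{1/2}$. $\blacksquare$

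## III. Strong Monotones beyond the Power Functions

We first state the results of this section and then prove them.

> **Theorem 7.** Let $f\in\mathcal M$. If $\mu_f^{\mathrm{Lin}}(\rho^{\otimes2})=\mu_f^{\mathrm{Lin}}(\rho)$ for every two-qubit state, then $f$ is self-adjoint. Moreover, $\mu_f$ is a strong monotone if and only if $\bar f=f_{GM}$.

For $0\le a\le b\le1$, recall that $\mathcal M[a,b]=\{x^ag^{b-a}:g\in\mathcal M\}\subseteq\mathcal M$. Put
$$r=r(a,b)=\frac{\min\{a,1-b\}}{\min\{b,1-a,1/2\}}\quad(a<b),\qquad r(a,a)=1.$$

> **Theorem 8.** If $f\in\mathcal M[a,b]$ is self-adjoint, then for all states $\rho_1,\dots,\rho_n$,
> $$\mu_f^{\mathrm{Lin}}(\rho_1\otimes\cdots\otimes\rho_n)\le\Big(\max_i\mu_f^{\mathrm{Lin}}(\rho_i)\Big)^{\min\{1,2r\}}.\tag{2}$$
> If $r<1/2$, no larger exponent is valid for all such $f$, even for two copies of a two-qubit state.

Data processing bounds the left side of (2) from below by the maximum. The two theorems therefore give the following.

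> **Corollary 9.** If $r(a,b)\ge1/2$ and $f\in\mathcal M[a,b]$, then $\mu_f^{\mathrm{Lin}}$ tensorizes if and only if $f$ is self-adjoint. If $r(a,b)<1/2$, some self-adjoint $f\in\mathcal M[a,b]$ does not give a strong monotone.

For $c>1$, the function
$$g_c(x)=\frac{1+cx}{c+x}=c-\frac{c^2-1}{c+x}$$
is self-adjoint and operator monotone. Weighted geometric means of these functions supply an infinite-dimensional family of choices for $g$. The resulting monotones contain information that the powers do not.

**Proposition 10.** There is a one-parameter family of two-qubit states on which every $\mu^{\mathrm{Lin}}_{x^k}$ and all the Schmidt coefficients in [4, Thm. 50] are constant, but no member can be converted to another by local channels. This holds for any number of copies, even if vanishing error is allowed.

### A. Establishing the Bound in Theorem 8

The idea is that the other copies merely rescale the argument of $f$. A rescaled weight retains at least a fraction $r$ of the contraction on a logarithmic scale. An operator that involves two copies is contracted twice.

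Replacing $f$ by $\tilde f=x^{1-b}(x/g)^{b-a}$ preserves both the coefficient and $r$. We may therefore assume $a+b\le1$. We claim that
$$\|T\|_\phi\le\mu_f^{\mathrm{Lin}}(\rho)^r\qquad\text{for every }\phi=x^ah^{b-a}\in\mathcal M[a,b].\tag{3}$$
This is immediate if $a=b$. If $a<b$ and $b\ge1/2$, then $r=2a$ and
$$\phi=(\sqrt x)^{r}\cdot h^{b-a}\cdot1^{\,1-a-b}.$$
If $a<b\le1/2$, then $r=a/b$ and
$$\phi=f^{\,r}\cdot(x/g)^{r(b-a)}\cdot h^{b-a}\cdot1^{\,(1-r)(1-a-b)}.$$
In both products the exponents are nonnegative and sum to one, and every base lies in $\mathcal M$. Lemma 6 gives (3).

Now consider the summand $S$ in Lemma 5. Write $\bigotimes_{i\in S}T_i$ as a composition of $|S|$ maps, each applying one $T_i$. Give every intermediate space the norm $\|f(\Gamma)^{1/2}\cdot\|$, where $\Gamma$ is the tensor product of the operators $\Gamma_{A_j}$ or $\Gamma_{B_j}$ on its factors.

The map applying $T_i$ splits over the eigenspaces of $\Gamma$ on the remaining factors. For the eigenvalue $c$, its norm is $\|T_i\|_\phi$ with $\phi(x)=f(cx)/f(c)\in\mathcal M[a,b]$. By (3), the summand has norm at most $\prod_{i\in S}\mu_f^{\mathrm{Lin}}(\rho_i)^r$.

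Let $m=\max_i\mu_f^{\mathrm{Lin}}(\rho_i)\le1$. Summands with $|S|\ge2$ have norm at most $m^{2r}$, and singletons have norm at most $m$. This proves (2).

### B. Two-Qubit Obstructions

For a probability distribution $(p_{ij})$ on two bits, consider
$$\rho=\sum_{i,j}p_{ij}|ij\rangle\langle ij|+\sqrt{p_{00}p_{11}}\,\big(|00\rangle\langle11|+|11\rangle\langle00|\big).$$
Let its marginals be $\operatorname{diag}(\alpha_0,\alpha_1)$ and $\operatorname{diag}(\beta_0,\beta_1)$. Put
$$x=\frac{\alpha_0}{\alpha_1},\qquad y=\frac{\beta_0}{\beta_1},\qquad t=\frac{p_{00}p_{11}}{\sqrt{\alpha_0\alpha_1\beta_0\beta_1}},\qquad u=\frac{p_{01}p_{10}}{\sqrt{\alpha_0\alpha_1\beta_0\beta_1}}.$$

**Lemma 11.** For $f\in\mathcal M$, the squared singular values of the operator in (1) are
$$(t-u)^2,\qquad\frac{t\sqrt{x/y}}{f(x)f(1/y)},\qquad\frac{t\sqrt{y/x}}{f(1/x)f(y)}.\tag{4}$$
Furthermore,
$$\mu_f^{\mathrm{Lin}}(\rho^{\otimes2})^2\ge\max\Big\{t^2,\ \frac{t^2x/y}{f(x^2)f(y^{-2})}\Big\}.\tag{5}$$

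*Proof.* A centered diagonal matrix, $|0\rangle\langle1|$ and $|1\rangle\langle0|$ are orthogonal for every $f$. The form $\operatorname{Tr}\rho(X\otimes Y^*)$ pairs only matrices $X,Y^*$ of the same type. The diagonal pair gives the Pearson correlation $t-u$. Taking $X=Y^*=|0\rangle\langle1|$ gives the squared ratio
$$\frac{p_{00}p_{11}}{\alpha_1f(x)\,\beta_0f(1/y)},$$
and the third case is symmetric. For (5), take $X=Y^*=|01\rangle\langle10|$ and then $X=Y^*=|00\rangle\langle11|$ on each party's two qubits. $\blacksquare$

For $x\ge y$, let $\rho_{x,y}$ be the member with $p_{10}=0$. It has $u=0$ and $t=\sqrt{y/x}$. For self-adjoint $f$, Lemma 11 becomes
$$\mu_f^{\mathrm{Lin}}(\rho_{x,y})^2=\max\Big\{\frac{f(y)}{f(x)},\frac{yf(x)}{xf(y)}\Big\},\qquad\mu_f^{\mathrm{Lin}}(\rho_{x,y}^{\otimes2})^2\ge\frac{f(y^2)}{f(x^2)}.\tag{6}$$

*Proof of Theorem 7.* Let $F(x)=f(x)f(1/x)$, and suppose $F(x)>1$ for some $x$. Choose $y=x$ and $p_{01}=p_{10}=\varepsilon>0$. As $\varepsilon\to0$, we have $t\to1$ and $0<u\to0$. All three numbers in (4) are then strictly below $t^2$. By (5), this contradicts the hypothesis. Hence $F\le1$.

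Applying (4) and (5) to $\rho_{x,x}$ now gives $F(x^2)\ge F(x)$. Iterating, $F(x)\ge F(x^{1/2^n})\to1$. Thus $F\equiv1$.

If $\mu_f$ is a strong monotone, Lemma 4 shows that $\bar f$ is both standard and self-adjoint. These conditions give $\bar f(x)^2=x$. The converse is (2) with $a=b=1/2$. $\blacksquare$

*Proof of optimality in Theorem 8.* Again assume $a+b\le1$, and put $k=\min\{b,1/2\}$, so that $r=a/k$. Take $f=x^ag_c^{\,k-a}\in\mathcal M[a,b]$ and $\rho=\rho_{c,\sqrt c}$.

As $c\to\infty$, we have $g_c(c^s)=\Theta(c^{\min\{s,1\}})$ for fixed $s>0$. Equation (6) gives
$$\mu_f^{\mathrm{Lin}}(\rho)^2=\Theta(c^{-k/2}),\qquad\mu_f^{\mathrm{Lin}}(\rho^{\otimes2})^2=\Omega(c^{-a}).$$
A valid exponent is therefore at most $2a/k=2r$. $\blacksquare$

*Proof of Proposition 10.* Take the states $\rho_{2y,y}$ for $y\ge1$. When $f$ is a power, all three numbers in (4) are independent of $y$. The Schmidt coefficients in question are $1$ and the singular values for $f_{GM}$, so they are constant too.

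The functions $f_+=x^{1/4}g_3^{1/4}$ and $f_-=x^{1/4}(x/g_3)^{1/4}$ are self-adjoint members of $\mathcal M[1/4,1/2]$. Both give strong monotones. On this class the first entry of the maximum in (6) is the larger one.

The logarithmic derivative $xg_3'(x)/g_3(x)=8/(3x+10+3/x)$ is strictly decreasing for $x\ge1$, and hence so is $g_3(2y)/g_3(y)$. Thus $\mu_{f_+}^{\mathrm{Lin}}$ strictly increases along the family and $\mu_{f_-}^{\mathrm{Lin}}$ strictly decreases. Each direction of conversion is forbidden by one of them. Vanishing error does not help, because (1) is continuous at states with invertible marginals. $\blacksquare$

The same calculation gives $\mu_f^{\mathrm{Lin}}(\rho_{x,1})^2=1/f(x)$ for self-adjoint $f\in\mathcal M[1/4,1/2]$ and $x\ge1$. Distinct functions in this class therefore define distinct strong monotones.

## IV. The Gain from Collective Measurements

For $0<\delta<1$, define
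$$G(\delta)=\inf\big\{1-\mu_{AM}(\rho^{\otimes n}):\ n\ge1,\ \mu_{AM}(\rho)\le1-\delta\big\},$$
where $\rho$ ranges over bipartite states of all finite dimensions. Restricted to classical states, this infimum would equal $\delta$.

> **Theorem 12.** There is an absolute constant $c>0$ such that
> $$c\,\delta^{3/2}\le G(\delta)<(2\delta)^{3/2}\qquad(0<\delta<1).$$
> The upper bound already holds with $n=2$. Moreover, $G(\delta)/(2\delta)^{3/2}\to1$ as $\delta\to0$.

In particular, unbiased bits produced locally from any number of copies of such a state disagree with probability at least $G(\delta)/2$. The exponent also carries over to other means.

**Corollary 13.** Let $f\in\mathcal M$ be standard with $f\ge f_{GM}^{1-\lambda}f_{AM}^\lambda$ for some $\lambda\in(0,1]$. Then
$$1-\mu_f(\rho^{\otimes n})\ge c\lambda\,(1-\mu_f(\rho))^{3/2}$$
for all $\rho$ and $n$. No such inequality holds with a smaller exponent and a positive constant.

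*Proof.* The three-line argument of Lemma 6, applied to (1), and the ordering of the weights give $\mu_{AM}\le\mu_f\le\mu_{GM}^{1-\lambda}\mu_{AM}^\lambda\le\mu_{AM}^\lambda$. Hence $\lambda(1-\mu_{AM})\le1-\mu_f\le1-\mu_{AM}$ on every state. Apply Theorem 12. $\blacksquare$

The logarithmic mean qualifies with $\lambda=1/3$, by Lazarević's inequality $(\sinh s/s)^3\ge\cosh s$.

### A. The Extremal State

Choose $z\in(0,1)$ with $2z/(1+z^2)=1-\delta$, and probabilities $p_j\propto z^{2j}$ for $0\le j<d$, where $d\ge2$. Set
$$|\psi\rangle=\sum_j\sqrt{p_j}\,|jj\rangle,\qquad|\phi_\theta\rangle=\sum_j\sqrt{p_j}\,e^{ij\theta}|j\rangle,$$
$$\rho=(1-\delta)|\psi\rangle\langle\psi|+\delta\int_0^{2\pi}|\phi_\theta\rangle\langle\phi_\theta|\otimes|\phi_{-\theta}\rangle\langle\phi_{-\theta}|\,\frac{d\theta}{2\pi}.$$
Both marginals are $\operatorname{diag}(p)$. The noise makes the two levels independent but nearly preserves the correlation between the phases.

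For $k\in\mathbb Z$, let $X=\sum_jx_j|j\rangle\langle j+k|$ and $Y^*=\sum_jy_j|j\rangle\langle j+k|$, and put $w_j=\sqrt{p_jp_{j+k}}$. Then
$$\operatorname{Tr}\rho(X\otimes Y^*)=(1-\delta)\sum_jw_jx_jy_j+\delta\Big(\sum_jw_jx_j\Big)\Big(\sum_jw_jy_j\Big),\tag{7}$$
$$\|X\|_{AM}^2=\frac{z^k+z^{-k}}2\sum_jw_j|x_j|^2.$$
Different values of $k$ are orthogonal and uncorrelated. For $k=0$, centering removes the second term of (7), and the maximal ratio is $1-\delta$. For $k\ne0$, Cauchy–Schwarz and $\sum_jw_j\le1$ bound the ratio by $2/(z^k+z^{-k})\le1-\delta$. Thus $\mu_{AM}(\rho)=1-\delta$.

On two copies take $X=Y^*=V\otimes V^*$, where $V=\sum_j|j\rangle\langle j+1|$. This centered operator commutes with $\rho_A^{\otimes2}$. Its squared norm is $W^2$, where
$$W=\sum_j\sqrt{p_jp_{j+1}}=z(1-p_{d-1}).$$
By (7) and Lemma 4, $\mu_{AM}(\rho^{\otimes2})\ge(1-\delta+\delta W)^2$. Now $(1-z)^2=\delta(1+z^2)<2\delta$, so $1-W<\sqrt{2\delta}$ for large $d$. Therefore
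$$1-\mu_{AM}(\rho^{\otimes2})\le2\delta(1-W)<(2\delta)^{3/2}.$$

### B. Reduction to Twisted Triples

Regard $X\in L(A)$ and $Y\in L(B)$ as commuting operators on $AB$. Write $\mathbb E[Z]=\operatorname{Tr}\rho Z$, and view
$$Z^+=Z\rho^{1/2},\qquad Z^-=\rho^{1/2}Z$$
as Hilbert–Schmidt vectors. Commutativity gives
$$\langle X^+,Y^+\rangle=\langle X^-,Y^-\rangle=\mathbb E[X^*Y].\tag{8}$$

A *triple* $(X,Y,\nu)$, with *twist* $\nu\in\mathbb R$, has vectors $\xi=(\xi^+,\xi^-)$ and $\zeta=(\zeta^+,\zeta^-)$ given by
$$\xi^\pm=e^{\mp\nu}X^\pm,\qquad\zeta^\pm=e^{\pm\nu}Y^\pm.$$
At twist zero, $\|\xi\|^2=2\|X\|_{AM}^2$. Minimizing over $Y$ and over centered $X\neq0$ gives
$$\min_{\nu=0}\ \frac{\|\xi-\zeta\|^2}{\|\xi\|^2}=1-\mu_{AM}(\rho)^2.\tag{9}$$
The next lemma replaces additional systems by a choice of twist.

**Lemma 14.** Let $(\mathbf X,\mathbf Y,\nu)$ be a triple for $\rho\otimes\rho'$, with $\mathbf X\in\mathcal V\otimes L(A')$ for a subspace $\mathcal V\subseteq L(A)$. There are orthonormal families $(e_m^+)$ and $(e_m^-)$, and triples $(X_m,Y_m,\nu_m)$ for $\rho$ with $X_m\in\mathcal V$, such that
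$$\boldsymbol\xi^\pm=\sum_m\xi_m^\pm\otimes e_m^\pm,\qquad\sum_m\|\xi_m-\zeta_m\|^2\le\|\boldsymbol\xi-\boldsymbol\zeta\|^2.$$

*Proof.* Let $E_m$ be the matrix units in an eigenbasis of $\rho'_{A'}$, scaled so that $\|E_m^\pm\|=e^{\pm t_m}$. Put $e_m^\pm=e^{\mp t_m}E_m^\pm$. Write $\mathbf X=\sum_mX_m\otimes E_m$, and set
$$Y_m=(\mathrm{id}\otimes\mathbb E'[E_m^*\,\cdot\,])(\mathbf Y),\qquad\nu_m=\nu-t_m,$$
where $\mathbb E'$ is the expectation in $\rho'$. The first formula follows. By (8), contracting $\boldsymbol\zeta^\pm$ with $e_m^\pm$ gives $\zeta_m^\pm$ for both signs. Bessel's inequality gives the second formula. $\blacksquare$

We call these triples *slices*.

### C. Establishing Theorem 12

A triple with $\xi\approx\zeta$ cannot have very small twist, by (9). A larger twist forces $|X|$ or $|X^*|$ to fluctuate, and (9) applies to those observables too. Balancing these two constraints produces the exponent $3/2$.

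**Lemma 15.** Suppose $1-\mu_{AM}(\rho)^2\ge\gamma>0$, and write $\sigma=\rho_A$. Let $(X,Y,\nu)$ have $X$ centered, $\|\xi\|^2=2$ and $\eta:=\|\xi-\zeta\|\le1$. Then, with absolute implied constants:

1. $\|e^{-\nu}X\sigma^{1/2}-e^\nu\sigma^{1/2}X\|_2\le\eta$, and hence $\|\xi^\pm\|=1+O(\eta)$.
2. $e^{-2\nu}\operatorname{Var}|X|+e^{2\nu}\operatorname{Var}|X^*|\le\eta^2/\gamma$.
3. $1-(1+\sqrt\gamma)^{-2}-O(\eta)\le1-e^{-4|\nu|}\le\eta^2/\gamma+O(\eta)$.

*Proof.* We start from
$$\eta^2=\|\xi\|^2+\|\zeta\|^2-4\operatorname{Re}\mathbb E[X^*Y].\tag{10}$$

*Item 1.* Lemma 6 gives $|\mathbb E[X^*Y]|\le\|X\|_{GM}\|Y\|_{GM}$. Also $\|\zeta\|^2\ge2\|Y\|_{GM}^2$. Thus
$$\eta^2\ge\|\xi\|^2-2\|X\|_{GM}^2=\|R\|_2^2,\qquad R:=e^{-\nu}X\sigma^{1/2}-e^\nu\sigma^{1/2}X.$$
The two terms of $R$ have norms $\|\xi^+\|$ and $\|\xi^-\|$, so these differ by at most $\eta$.

*Item 2.* Polar decomposition and Cauchy–Schwarz give $|\mathbb EZ|^2\le\mathbb E|Z|\,\mathbb E|Z^*|$. Taking $Z=X^*\otimes Y$ yields
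$$2|\mathbb E[X^*Y]|\le e^{-2\nu}\mathbb E\big[|X||Y^*|\big]+e^{2\nu}\mathbb E\big[|X^*||Y|\big].$$
Substituting into (10),
$$\eta^2\ge e^{-2\nu}\mathbb E(|X|-|Y^*|)^2+e^{2\nu}\mathbb E(|X^*|-|Y|)^2.$$
By (9), $\mathbb E(H-H')^2\ge\gamma\operatorname{Var}H$ for Hermitian $H$ on $A$ and $H'$ on $B$. Item 2 follows.

*Item 3.* Passing to $(X^*,Y^*,-\nu)$ if necessary, assume $\nu\ge0$. Let $\xi_0=(X^+,X^-)$, so that $\|\xi_0\|\ge e^{-\nu}$. The identity
$$X^\pm-Y^\pm=e^{\mp\nu}(\xi^\pm-\zeta^\pm)+(1-e^{\mp2\nu})X^\pm$$
and (9) give $\sqrt\gamma\,\|\xi_0\|\le e^\nu\eta+(e^{2\nu}-1)\|\xi_0\|$. Hence $1+\sqrt\gamma\le e^{2\nu}(1+\eta)$, which proves the first inequality.

For the second, write $X=U|X|$ with $U$ unitary. We have
$$e^{-2\nu}X\sigma-e^{2\nu}\sigma X=e^{-\nu}R\sigma^{1/2}+e^\nu\sigma^{1/2}R.$$
Taking the trace against $U^*$ gives $\big|e^{-2\nu}\mathbb E|X|-e^{2\nu}\mathbb E|X^*|\big|\le2e^\nu\eta$. Therefore $e^\nu\mathbb E|X^*|\le e^{-2\nu}\|\xi^+\|+2\eta$, and
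$$e^{2\nu}\operatorname{Var}|X^*|=\|\xi^-\|^2-(e^\nu\mathbb E|X^*|)^2\ge1-e^{-4\nu}-O(\eta).$$
Now apply Item 2. $\blacksquare$

Since $1-(1+\sqrt\gamma)^{-2}\ge\frac34\sqrt\gamma$ on $[0,1]$, Item 3 gives $\eta^2/\gamma+O(\eta)\ge\frac34\sqrt\gamma$. One of the two terms is at least half the right side, and either case gives $\eta^2=\Omega(\gamma^{3/2})$. This is also trivially true when $\eta>1$. By scaling, every triple with centered $X$ satisfies
$$\|\xi-\zeta\|^2\ge c'\gamma^{3/2}\|\xi\|^2\tag{11}$$
for an absolute constant $c'>0$.

For the sharp constant we need the losses on two copies to add. This is the next lemma, which is proved in the Appendix.

**Lemma 16.** Suppose $1-\mu_{AM}(\rho)^2\ge\gamma>0$. Every triple for $\rho\otimes\rho$ with $\mathbf X\in L_0(A)\otimes L_0(A)$ satisfies
$$\|\boldsymbol\xi-\boldsymbol\zeta\|^2\ge(2-o(1))\gamma^{3/2}\|\boldsymbol\xi\|^2$$
as $\gamma\to0$, uniformly over states and triples.

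*Proof of Theorem 12.* Section IV-A proves the upper bound. For the lower bounds, put $\gamma=2\delta-\delta^2$ and $\mu=\mu_{AM}(\rho^{\otimes n})$. By Lemma 5 and (9), there are $k\ge1$ and a triple for $\rho^{\otimes k}$ with $0\ne\mathbf X\in L_0(A)^{\otimes k}$ and
$$\|\boldsymbol\xi-\boldsymbol\zeta\|^2=(1-\mu^2)\|\boldsymbol\xi\|^2.$$

Slice down to one copy with Lemma 14 and sum (11) over the slices. This gives $2(1-\mu)\ge1-\mu^2\ge c'\delta^{3/2}$.

If $k=1$, then $1-\mu^2\ge\gamma$, which exceeds $2\gamma^{3/2}$ for small $\gamma$. If $k\ge2$, slice down to two copies and sum Lemma 16. In both cases
$$1-\mu\ge\tfrac12(1-\mu^2)\ge(1-o(1))\gamma^{3/2}=(1-o(1))(2\delta)^{3/2}.\qquad\blacksquare$$

## V. Conclusion and Outlook

We have located three limits of the tensorization theorem of [4]:

1. Among Hermitian coefficients, it extends no further than the geometric mean (Theorem 7).
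2. For general operators, it extends to all self-adjoint functions in $\mathcal M[a,b]$ exactly when $r(a,b)\ge1/2$ (Corollary 9).
3. For measured correlation near one, its optimal replacement is the law $\delta\mapsto(2\delta)^{3/2}$ (Theorem 12).

Two questions remain open.

- **Which individual self-adjoint functions tensorize outside the classes of Corollary 9?** Our examples show that the region of pairs $(a,b)$ cannot be enlarged. They do not classify every function.
- **What is $G(\delta)$ for fixed $\delta$?** Lemma 16 uses a limiting argument and gives no rate for its error term.

## Appendix: Proof of Lemma 16

We show that nearly optimal one-copy triples form isolated orthogonal directions, one for each available twist. A nearly optimal two-copy triple is built from these directions. Its losses on the two copies then lie in orthogonal subspaces.

Suppose the lemma fails. There is then a sequence of states with $\gamma\to0$, and of two-copy triples $(\mathbf X,\mathbf Y,\boldsymbol\nu)$, such that with $h=\gamma^{3/4}$,
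$$\|\boldsymbol\xi\|^2=2,\qquad\lim\|\boldsymbol\xi-\boldsymbol\zeta\|^2/h^2<4.\tag{12}$$
We suppress the sequence index and take all limits along a fixed free ultrafilter.

Let $\mathcal H$ be the ultraproduct of the one-copy Hilbert–Schmidt spaces. This is the Hilbert space of bounded sequences modulo null sequences, with the limiting inner product. Brackets denote equivalence classes. The two-copy ultraproduct contains $\mathcal H\otimes\mathcal H$. We write $\langle v|_2$ for contraction with $v$ in the second copy.

Call a sequence of one-copy triples a *mode* if $X$ is centered, $\|\xi\|=O(1)$ and $\|\xi-\zeta\|=O(h)$. Its *direction* and *residual* are
$$v=[\xi],\qquad q=[(\xi-\zeta)/h],$$
both in $\mathcal H\oplus\mathcal H$. A mode is *unit* if $\|v\|^2=2$. For a unit mode, Items 1 and 3 of Lemma 15 give
$$\|v^\pm\|=1,\qquad2\le4\lim\frac{|\nu|}{\sqrt\gamma}\le\|q\|^2.\tag{13}$$
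In particular $\nu\to0$. We also record that changing a twist from $\nu$ to $\nu-t$ replaces $\xi^\pm-\zeta^\pm$ by
$$e^{\mp t}(\xi^\pm-\zeta^\pm)\pm2\sinh(t)\,\xi^\pm.\tag{14}$$

**Step 1: Directions are parallel or orthogonal.** Take two unit modes and put $a_\pm=\langle\xi_1^\pm,\xi_2^\pm\rangle$. Replace either $\xi_1$ or $\xi_2$ by the corresponding $\zeta$ and use (8). This gives
$$a_+=e^{2(\nu_2-\nu_1)}a_-+O(h)=e^{2(\nu_1-\nu_2)}a_-+O(h).$$
Thus $\lim a_+=\lim a_-$, and both limits vanish if $|\nu_1-\nu_2|/h\to\infty$.

We next show that orthogonal unit modes satisfy
$$\kappa:=\lim|\nu_1-\nu_2|/\sqrt\gamma\ge\kappa_0\tag{15}$$
for an absolute $\kappa_0>0$. Assume $\kappa\le1$. For a unit vector $(c_1,c_2)\in\mathbb C^2$, form the triple with $X=c_1X_1+c_2X_2$, $Y=c_1Y_1+c_2Y_2$ and twist $\nu_1$. It has $\|\xi\|^2\to2$, and (14) gives $\eta/\sqrt\gamma\le O(\kappa)+o(1)$.

By Lemma 15, both $|X|$ and $|X^*|$ have second moment tending to $1$ and variance $O(\kappa^2)+o(1)$. Write $X=U|X|=|X^*|U$ and $S=X\sigma^{1/2}$. Using Item 1 again,
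$$\|S-U\sigma^{1/2}\|_2+\|S-\sigma^{1/2}U\|_2\le O(\kappa)+o(1).$$
The first estimate gives $\|S^*S-\sigma\|_1\le O(\kappa)+o(1)$ for every $(c_1,c_2)$. By polarization, $\|S_1^*S_2\|_1\le O(\kappa)+o(1)$, where $S_i=X_i\sigma^{1/2}$. The second estimate places $S_1^*S_2$ within $O(\kappa)+o(1)$ in trace norm of $U_1^*\sigma U_2$, which has trace norm one. This proves (15).

Finally, suppose $\nu_1-\nu_2=O(h)$. Then $(X_2-cX_1,Y_2-cY_1,\nu_1)$ is a mode with direction $v_2-cv_1$. Choose $c$ to make this direction orthogonal to $v_1$. By (15) it must vanish, so $v_2$ is parallel to $v_1$.

Choose a maximal family of pairwise orthogonal unit modes, indexed by $j\in J$. Every unit mode is parallel to exactly one $v_j$ and has twist $\nu_j+O(h)$. For each sign, the vectors $v_j^\pm$ are orthonormal. Let $\Pi^\pm$ project onto their closed span, and put $\Pi=\Pi^+\oplus\Pi^-$.

**Step 2: Residual components along these directions can be removed.** Let $(X,Y,\nu)$ be a unit mode and fix $j$. Write $\check v=(v^+,-v^-)$, and define $\check v_j$ likewise. The following changes all preserve $v$.

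- Adding $chX_j$ to $X$ adds $cv_j$ to $q$, for any $c\in\mathbb C$.
- If $v\perp v_j$, adding $\frac{ch}{2(\nu_j-\nu)}(X_j,Y_j)$ to $(X,Y)$ adds $c\check v_j$ to $q$. This follows from (14) and (15).
- If $v$ is parallel to $v_j$, replacing $\nu$ by $\nu-th/2$ adds $t\check v$ to $q$, for any real $t$.

Real $t$ suffices in the last case. Indeed, by (8),
$$\langle\xi^+,\xi^+-\zeta^+\rangle-\langle\xi^-,\xi^--\zeta^-\rangle=\|\xi^+\|^2-\|\xi^-\|^2,$$
so $\langle\check v,q\rangle$ is real.

We can therefore subtract from $q$ its projection onto $\operatorname{span}\{(v_j^+,0),(0,v_j^-)\}$, for any finite set of indices $j$, without changing $v$. Apply (13) to the modified mode, enlarge the finite set, and rescale. Every mode then satisfies
$$\|(1-\Pi)q\|\ge\|v\|.\tag{16}$$

**Step 3: The two-copy triple is built from these directions.** Put $\mathbf v=[\boldsymbol\xi]$. We claim that
$$\mathbf v^\pm=\sum_ju_j^\pm\otimes v_j^\pm,\qquad u_j^\pm:=\langle v_j^\pm|_2\,\mathbf v^\pm,\qquad\sum_j\|u_j\|^2=2.\tag{17}$$

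Apply Lemma 14 with the first copy in the role of $\rho'$. Fix $M>2$, and call a slice with $\xi_m\ne0$ *good* if $\|\xi_m-\zeta_m\|^2\le Mh^2\|\xi_m\|^2$. By (12), the other slices have total squared norm at most $4/M$. The set
$$J_M=\{j:\lim|\nu_j|/\sqrt\gamma\le M\}$$
is finite by (15).

Normalize the good slices to $\|\xi_m\|^2=2$. At each sequence index, select the one farthest from
$$\operatorname{span}\{\xi_j^+:j\in J_M\}\oplus\operatorname{span}\{\xi_j^-:j\in J_M\}.$$
The selected slices form a unit mode with $\|q\|^2\le2M$. By (13) and Step 1, it is parallel to some $v_j$ with $j\in J_M$. Its distance from this subspace therefore tends to zero, and the same holds uniformly for all normalized good slices.

It follows that $\mathbf v^\pm$ is within $2/\sqrt M$ of $\mathcal H\otimes\operatorname{span}\{v_j^\pm:j\in J_M\}$. Letting $M\to\infty$ proves (17).

**Step 4: The two losses add.** Put $\mathbf q=[(\boldsymbol\xi-\boldsymbol\zeta)/h]$ and $\mathbf q_j^\pm=\langle v_j^\pm|_2\,\mathbf q^\pm$. Fix $j$ and a finite set $J_0\subseteq J$. By Step 2, there is a mode $(X',Y',\nu')$ with direction $v_j$ whose residual satisfies $\|q'\|\le\|q_j\|$ and $q'^\pm\perp v_l^\pm$ for all $l\in J_0$. Here $q_j$ is the residual of the $j$th chosen mode.

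Define a one-copy triple by
$$\hat X=(\mathrm{id}\otimes\mathbb E[Y'^*\,\cdot\,])(\mathbf X),\qquad\hat Y=(\mathrm{id}\otimes\mathbb E[X'^*\,\cdot\,])(\mathbf Y),\qquad\hat\nu=\boldsymbol\nu-\nu'.$$
The operator $\hat X$ is centered. By (8), $\hat\xi^\pm=\langle\zeta'^\pm|_2\,\boldsymbol\xi^\pm$ and $\hat\zeta^\pm=\langle\xi'^\pm|_2\,\boldsymbol\zeta^\pm$. Consequently
$$\hat\xi^\pm-\hat\zeta^\pm=\langle\xi'^\pm|_2\,(\boldsymbol\xi^\pm-\boldsymbol\zeta^\pm)-\langle\xi'^\pm-\zeta'^\pm|_2\,\boldsymbol\xi^\pm.$$
This is a mode with direction $u_j$ and residual components $\mathbf q_j^\pm-\langle q'^\pm|_2\,\mathbf v^\pm$. From (16) and (17),
$$\|u_j\|\le\|(1-\Pi)\mathbf q_j\|+\|q_j\|\Big(\sum_{l\notin J_0}\|u_l\|^2\Big)^{1/2}.$$
Enlarging $J_0$ removes the last term. Squaring and summing over $j$ gives $\sum_j\|(1-\Pi)\mathbf q_j\|^2\ge2$.

Thus the projections of $\mathbf q^\pm$ onto $(1-\Pi^\pm)\mathcal H\otimes\Pi^\pm\mathcal H$ have total squared norm at least $2$. Exchanging the two copies gives the same bound for the orthogonal subspaces $\Pi^\pm\mathcal H\otimes(1-\Pi^\pm)\mathcal H$. Hence $\|\mathbf q\|^2\ge4$, contradicting (12). $\blacksquare$
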